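\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fp}{\mathcal F_p}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}

\title{Finite-Dimensional Vectorization of Set Optimization Problems\\ Given by Finitely Many Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we study whether a set optimization problem given by finitely many functions can be replaced by one finite-dimensional vector optimization problem in the same variables. We prove that it can, up to an arbitrarily small dilation of the ordering cone. For a cone $K$, a dilation $K'$ and an integer $p$, we construct a continuous map from the sets of at most $p$ points to a finite-dimensional space ordered by a convex cone, such that the induced order lies between the lower set-less relations of $K$ and $K'$. The map does not depend on the problem, and no convexity, boundedness, regularity or additive tolerance is involved. The dilation cannot be dropped, even if discontinuous maps are allowed. In fact, under a rank condition, a problem has an exact vectorization near a point if and only if the point is regular. The result also fails for sets of continuum cardinality, and the new cone cannot be polyhedral. If the componentwise order is required and an additive error $\varepsilon$ is allowed, the least number of objectives is $\Theta(\log\log(1/\varepsilon))$.
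\end{abstract}

\section{Introduction}

This article is concerned with the problem
\begin{equation}\label{sop}
(\preceq^l_K)\text{--}\min_{x\in X}\ F(x),\qquad F(x):=\{f^1(x),f^2(x),\ldots,f^p(x)\},\tag{SOP}
\end{equation}
where $X\subseteq\R^n$, the functions $f^i:\R^n\to\R^m$ are continuous, and sets are compared by the lower set-less relation of an ordering cone $K$. For $p=1$, this is a vector optimization problem. We ask whether the same is true for every $p$: is there a function $g:\R^n\to\R^N$, and a convex cone in $\R^N$, such that comparing $F(x)$ with $F(y)$ amounts to comparing $g(x)$ with $g(y)$?

\subsection{Related work}

Bouza et al.\ \cite{BQT} showed that local weak minimality for \eqref{sop} is described by a family of vector problems indexed by a partition set, which varies with the point. Their steepest descent method and the trust-region method of Ghosh et al.\ \cite{GGTZ} pick one member of this family at each iteration. Both convergence theorems assume that the limit point is regular. See \cite{RGAV} for later developments.

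Jahn \cite{Jahn} reduced convex-valued problems to vector problems with an infinite-dimensional image space. Eichfelder and Gerlach \cite{EG} found special classes that reduce to finite-dimensional vector problems, and proposed to separate such problems from those that admit no reduction. Eichfelder et al.\ \cite{EQR} treated nonconvex values by minimizing $(y^1,\ldots,y^r)$ subject to $y^1,\ldots,y^r\in F(x)$; see also \cite{EGQR}. For images of bounded cardinality, their scheme recovers the global weakly minimal solutions exactly. However, the choice of points from $F(x)$ remains a decision variable. No vector is attached to $x$, and a local solution of the lifted problem need not give a local solution of \eqref{sop}.

On the negative side, Zitzler et al.\ \cite{Zitzler} proved that finitely many real indicators cannot determine dominance between arbitrary sets. Their argument needs infinite sets. Inclusion between subsets of bounded size of an infinite set cannot be encoded in the componentwise order of $\R^N$; see Spencer \cite{Spencer} and Sarangi et al.\ \cite{SSDD}. Neither result covers sets of bounded size together with a general convex cone.

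\subsection{Motivation}

In \cite[Section 3]{GGTZ}, it is argued that \eqref{sop} is not a vector optimization problem, since the vector subproblem changes from one iterate to the next. This argument concerns one particular family of vector problems. It does not exclude a different objective, in a larger space, with a nonpolyhedral cone of the kind that \cite{GGTZ} itself allows. One would also like to know what the regularity and finite cardinality assumptions of \cite{GGTZ} have to do with this question.

\subsection{Contributions}

\begin{itemize}
\item Our main result, Theorem \ref{main}, is that a single vector problem suffices after any dilation $K'$ of $K$. There are a continuous map $V$ into some $\R^N$ and an ordering cone $C$ such that, for all sets $A,B\subset\R^m$ of at most $p$ points,
\[
A\preceq^l_K B\ \Longrightarrow\ V(A)\preceq_C V(B)\ \Longrightarrow\ A\preceq^l_{K'}B,
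\]
and likewise for the strict relations. There is no additive error, so the reduction applies to local as well as global solutions (Corollary \ref{solutions}).
\item For $m,p\ge2$, no map $V$ and no convex cone $C$ achieve $K'=K$. Under a rank condition, the regular points of \cite{BQT} are exactly the points near which \eqref{sop} is a vector problem (Theorem \ref{exact}). There is even a linear problem with $n=m=p=2$ that has no exact vectorization. For sets of continuum cardinality, a dilation does not remove the obstruction.
\item A nonpolyhedral cone is necessary. With the componentwise order, a dilation and an additive error $\varepsilon$, the least number of objectives on a bounded range is $\Theta(\log\log(1/\varepsilon))$ (Theorem \ref{pareto}).
\end{itemize}

The shifted grids and reordered cells in our construction are adapted from the locality-sensitive orderings of Chan et al.\ \cite{CHJ}. The use of squared polynomials is familiar from cyclic polytopes \cite{Gale}. The new steps are a recursion that places infinitely many such orderings of sets in one finite-dimensional space, and an averaging that makes it continuous. The results are structural: our $N$ is very large, and we do not propose $V$ as a numerical method.

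\subsection{Organization}

Section \ref{prelim} fixes the terminology. Section \ref{construct} constructs the functions from which $V$ is assembled, and Section \ref{analysis} proves the main theorem. Section \ref{limits} contains the results on exact and polyhedral vectorization. Section \ref{future} lists open questions.

\section{Preliminaries and Terminologies}\label{prelim}

We write $[r]:=\{1,\ldots,r\}$ and $\one:=(1,\ldots,1)^\top$, and $\|\cdot\|$ is the Euclidean norm. The family $\Fp(\R^m)$ of nonempty subsets of $\R^m$ with at most $p$ elements carries the Hausdorff metric. A cone is \emph{proper} if it is closed, convex, pointed and solid. Throughout, $K\subset\R^m$ is a proper cone, $K^*$ is its dual cone, and $e\in\inte K$ is fixed. For vectors, $y\preceq_K z$ means $z-y\in K$, and $y\prec_K z$ means $z-y\in\inte K$. For sets,
\[
A\preceq^l_K B\iff B\subseteq A+K,\qquad A\prec^l_K B\iff B\subseteq A+\inte K.
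\]
When the cone is the nonnegative orthant, we write $\le$, $<$, $\preceq^l$ and $\prec^l$. The minimal and weakly minimal elements of $A$ form the sets $\Min(A,K)$ and $\WMin(A,K)$.

A point $\bar x\in X$ is a \emph{weakly $K$-minimal} solution of \eqref{sop} if no $x\in X$ satisfies $F(x)\prec^l_K F(\bar x)$. It is a \emph{$K$-minimal} solution if $F(x)\preceq^l_K F(\bar x)$ with $x\in X$ implies $F(\bar x)\preceq^l_K F(x)$. The same terms apply to vector problems, whose values are singletons.

\begin{definition}[\cite{BQT}]
A point $\bar x$ is \emph{regular} for $F$ if $\Min(F(\bar x),K)=\WMin(F(\bar x),K)$ and $\omega(x):=|\Min(F(x),K)|$ is constant near $\bar x$.
\end{definition}

\begin{definition}[cf.\ \cite{Henig}]
A \emph{dilation} of $K$ is a proper cone $K'$ with $K\setminus\{0\}\subseteq\inte K'$.
\end{definition}

Dilations can be arbitrarily close to $K$: take the cone generated by a small closed convex neighbourhood of a compact base of $K$. The next lemma reduces our task to the orthant.

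\begin{lemma}\label{orthant}
For every dilation $K'$, there are $\eta\in(0,1]$ and a linear map $T:\R^m\to\R^q$ such that $Tv\ge0$ for $v\in K$, $Tv>0$ for $v\in\inte K$, and
\[
\max_{\nu\in[q]}(Tv)_\nu\ \ge\ \eta\|v\|\ \ge\ \eta\|Tv\|_\infty\qquad\text{for all }v\notin-K'.
\]
\end{lemma}

\begin{proof}
The unit vectors outside $-\inte K'$ form a compact set disjoint from $-K$. For each $v$ in this set, some unit vector $\mu\in K^*$ satisfies $\mu^\top v>0$. By compactness, there are unit vectors $\mu_1,\ldots,\mu_q\in K^*$ and $\eta\in(0,1]$ with $\max_\nu\mu_\nu^\top v\ge\eta$ on the whole set. Put $(Tv)_\nu:=\mu_\nu^\top v$.
\end{proof}

With $q$ and $\eta$ fixed, we call $A\in\Fp(\R^q)$ \emph{separated from} $b\in\R^q$ if
\[
\max_{\nu\in[q]}(a_\nu-b_\nu)\ge\eta\|a-b\|_\infty>0\qquad\text{for all }a\in A.
\]

\section{Vectorization for set optimization}\label{construct}

We seek $\preceq^l$-monotone functions on $\Fp(\R^q)$ that span a finite-dimensional space. Whenever $A$ is separated from $b$, one of them should satisfy $u(A)>u(\{b\})$. Our functions read the digits of the points in a nested grid, from coarse levels to fine ones. For a given pair $(A,b)$, at most $p$ levels need special treatment. There are infinitely many choices of these levels, and we handle all of them at once by polynomial interpolation.

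\subsection{Choice of the grid}

Put $Q:=pq+2$. Let $G$ be the least integer with $G\ge12Q/\eta$ and $G\equiv1\pmod Q$, and put $M:=G^{p+1}$. A \emph{grid type} is a pair $(\alpha,\sigma)\in\{0,\ldots,p\}\times[Q-1]$. Given a grid type and a sequence $\xi\in\{0,1\}^{\Z}$, define for $k\in\Z$
\[
\delta_k:=G^\alpha M^{-k},\qquad \theta_k:=\sum_{l>k}\xi_l\delta_l\in[0,2\delta_{k+1}],\qquad t_k:=\frac{\sigma}{Q}\,\delta_k+\theta_k.
\]
The \emph{$k$-cells} are the cubes $t_k\one+\delta_k(v+[0,1)^q)$, $v\in\Z^q$. The number
\[
(t_{k-1}-t_k)/\delta_k=\sigma(M-1)/Q+\xi_k
\]
is an integer. Hence each $(k-1)$-cell is a union of $\kappa:=M^q$ cells of level $k$. If $c$ is the lower corner of the $(k-1)$-cell containing $y$, the \emph{$k$-th digit} of $y$ is
\[
d_k(y):=\lfloor(y-c)/\delta_k\rfloor\in\mathcal D:=\{0,\ldots,M-1\}^q.
\]
On each $(k-1)$-cell, $d_k$ preserves the componentwise order. Moreover, $t_k/\delta_k\in[\frac1Q,1-\frac1{2Q}]$. So, for each bounded set and all sufficiently negative $k$, the set lies in the $k$-cell of the origin for every $\xi$.

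\begin{lemma}\label{grid}
Let $A$ be separated from $b$. There are a grid type, levels $k(a)$ for $a\in A$, and digits $\beta_k$ for $k\in\{k(a):a\in A\}$ with the following property. For every $\xi$, every $a\in A$ and $k=k(a)$, the points $a$ and $b$ lie in the same $(k-1)$-cell, and
\[
d_k(b)\le\beta_k,\qquad d_k(a)\not\le\beta_k,\qquad \delta_k<\|a-b\|_\infty<\delta_{k-1}.
\]
\end{lemma}

\begin{proof}
Put $r_a:=\|a-b\|_\infty$. The open interval $(\eta r_a/3,\,4Qr_a)$ contains at most one integer power of $G$. There are at most $p$ such intervals and $p+1$ values of $\alpha$. So we can choose $\alpha$ such that no $\delta_k$ lies in any of them. Each $a$ then has a level $k=k(a)$ with
\[
\delta_k\le\eta r_a/3,\qquad\delta_{k-1}\ge4Qr_a.
\]

For each $(a,\nu)\in A\times[q]$, at most one $\sigma\in[Q-1]$ satisfies
\[
\operatorname{dist}\bigl(b_\nu/\delta_{k(a)-1}-\sigma/Q,\ \Z\bigr)<1/(2Q).
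\]
Since $Q-1>pq$, we can choose a $\sigma$ that satisfies none of these inequalities.

Let $k=k(a)$, and let $c$ be the lower corner of the $(k-1)$-cell of $b$ when $\xi=0$. The distance from $b$ to each facet of this cell is at least $\delta_{k-1}/(2Q)\ge2r_a$. For general $\xi$, the cell is translated by $\theta_{k-1}\one$, where $0\le\theta_{k-1}\le2\delta_k<r_a$. The translated cell therefore contains both $a$ and $b$.

Put $\beta_k:=\lfloor(b-c)/\delta_k\rfloor$, which depends on $a$ only through $k$. Then $d_k(b)\le\beta_k$. For some $\nu$ we have $a_\nu-b_\nu\ge\eta r_a\ge3\delta_k$, so $a_\nu-\theta_{k-1}\ge b_\nu+\delta_k$. The $\nu$-th component of $d_k(a)$ thus exceeds that of $\beta_k$.
\end{proof}

\subsection{Choice of the rule}

Let $\mathcal A$ be the family of nonempty antichains in $\mathcal D$ with at most $p$ elements. A \emph{ranking} is an order-preserving bijection $L:\mathcal D\to[\kappa]$. We put $L(D):=\min_{d\in D}L(d)$ and call the minimizer the \emph{$L$-first} element of $D$. For $k\in\Z$, let
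\[
z_k:=2^{|3k+1|},\qquad\Gamma_k:=(p+1)^2\kappa\,(2z_k)^{2p}.
\]
The $z_k$ are distinct powers of two, and $z_k\ge2$.

\begin{definition}
A \emph{rule} consists of nonnegative numbers $H_k(D)$ and $\chi_k(D,d)$, for $k\in\Z$, $D\in\mathcal A$ and $d\in\mathcal D$, such that $\chi_k(D,d)=0$ for $d\notin D$ and the following hold.
\begin{enumerate}[(R1)]
\item $H_k(D)\le\Gamma_k$, \ $1/p\le\sum_d\chi_k(D,d)\le\Gamma_k$, \ and \ $\chi_k(\{d\},d)=1$.
\item If $D\preceq^l D'$, then either $H_k(D')\ge H_k(D)+1$, or else $H_k(D')=H_k(D)$ and $\chi_k(D',\cdot)=\chi_k(D,\cdot)$.
\end{enumerate}
The rule \emph{follows} a ranking $L$ at level $k$ if, for every $D$, we have $H_k(D)=L(D)$ and $\chi_k(D,\cdot)$ is the indicator of the $L$-first element of $D$.
\end{definition}

Conditions (R1) and (R2) are automatic at a level where a ranking is followed. Indeed, $D\preceq^l D'$ gives $L(D)\le L(D')$, with equality only if the first elements coincide.

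Now let $\tau=(\Lambda,(L_j)_{j\in\Lambda})$, where $\Lambda\subset\Z$, $1\le|\Lambda|\le p$, and each $L_j$ is a ranking. Consider the polynomials
\[
\pi(z):=2^p\prod_{j\in\Lambda}\Bigl(1-\frac z{z_j}\Bigr),\qquad
\ell_j(z):=\prod_{i\in\Lambda\setminus\{j\}}\frac{1-z/z_i}{1-z_j/z_i}\quad(j\in\Lambda).
\]
Let $h(D)$ be the number of digits outside $D+\R^q_+$. Let $\Lambda(D,d)$ be the set of $j\in\Lambda$ for which $d$ is the $L_j$-first element of $D$. Define
\begin{equation}\label{interp}
H_k(D):=\pi(z_k)^2h(D)+\sum_{j\in\Lambda}\ell_j(z_k)^2L_j(D),\qquad
\chi_k(D,d):=\Bigl(\sum_{j\in\Lambda(D,d)}\ell_j(z_k)\Bigr)^2.
\end{equation}

\begin{lemma}\label{rule}
Formula \eqref{interp} defines a rule, and this rule follows $L_k$ at each level $k\in\Lambda$.
\end{lemma}

\begin{proof}
The $\ell_j$ are the Lagrange polynomials of the nodes $z_j$, $j\in\Lambda$, and $\pi$ vanishes at these nodes. This settles the levels in $\Lambda$. It also gives $\sum_j\ell_j\equiv1$.

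Let $k\notin\Lambda$. For all integers $i\ne j$, we have $\frac12\le|1-z_i/z_j|\le z_i$. Hence
\[
1\le|\pi(z_k)|\le(2z_k)^p,\qquad|\ell_j(z_k)|\le(2z_k)^p,
\]
and the upper bounds in (R1) follow. The sets $\Lambda(D,d)$, $d\in D$, partition $\Lambda$. So the at most $p$ sums that are squared in \eqref{interp} add up to one. This gives $\chi_k(\{d\},d)=1$ and, by the Cauchy--Schwarz inequality, the lower bound $1/p$.

If $D\preceq^l D'$ and $D\ne D'$, then $h(D')\ge h(D)+1$, because distinct antichains generate distinct upper sets in $\mathcal D$. Also $L_j(D')\ge L_j(D)$ for all $j$. Thus $H_k(D')\ge H_k(D)+1$, which proves (R2).
\end{proof}

We call the rules of the form \eqref{interp} \emph{interpolating}.

\subsection{Calculation of the scalar functions}

Define weights, independent of the rule, by
\[
w_0:=1,\qquad w_{k+1}=\frac{w_k}{4\Gamma_k\Gamma_{k+1}}\quad(k\in\Z).
\]
Fix a grid type, a sequence $\xi$ and a rule. For $B\in\Fp(\R^q)$ contained in one $(k-1)$-cell, let $D_k(B)\in\mathcal A$ be the set of minimal elements of $d_k(B)$. For $d\in D_k(B)$, let $B_d:=\{y\in B:d_k(y)=d\}$, which lies in one $k$-cell. Given a final level $l$, put $U^l_{l+1}:=0$ and, for $k\le l$,
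\begin{equation}\label{rec}
U^l_k(B):=w_kH_k(D)+\sum_{d\in D}\chi_k(D,d)\,U^l_{k+1}(B_d),\qquad D=D_k(B).
\end{equation}
Put $U_k:=\lim_{l\to\infty}U_k^l$. Finally, let the $\xi_k$ be independent and uniform on $\{0,1\}$, and define
\begin{equation}\label{udef}
u(B):=\mathbb E\,\bigl[U_k(B)-U_k(\{0\})\bigr],\qquad B\in\Fp(\R^q).
\end{equation}
Here $k$ is any level such that $B\cup\{0\}$ lies in one $(k-1)$-cell for every $\xi$.

\subsection{Well-definedness of the construction}

\begin{lemma}\label{well}
For every grid type and rule, $u$ is well-defined and continuous. For fixed $B$, the values $u(B)$ are bounded over all grid types and rules.
\end{lemma}

\begin{proof}
Downward induction on $k$, using (R1) and $2\Gamma_k\Gamma_{k+1}w_{k+1}=w_k/2$, gives
\begin{equation}\label{bound}
0\le\sum_{d\in D}\chi_k(D,d)\,U^l_{k+1}(B_d)\le\frac{w_k}2,\qquad0\le U^l_k(B)\le2\Gamma_kw_k.
\end{equation}
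For $l'>l\ge k$, repeated use of \eqref{rec} then gives
\begin{equation}\label{tail}
0\le U_k^{l'}(B)-U_k^l(B)\le\Gamma_k\cdots\Gamma_l\cdot2\Gamma_{l+1}w_{l+1}\le4^{k-l}w_k.
\end{equation}
So $U_k$ exists and satisfies \eqref{rec} and \eqref{bound}. It is measurable in $\xi$ because the digits are.

If $B\cup\{0\}$ lies in one $(k-1)$-cell, then (R1) gives
\[
U_{k-1}(B)=w_{k-1}H_{k-1}(\{d_{k-1}(0)\})+U_k(B),
\]
and the same identity holds for $\{0\}$. Hence \eqref{udef} does not depend on $k$. The last assertion follows from $|u(B)|\le2\Gamma_kw_k$.

For continuity, let $B^{(i)}\to B$, and choose one $k$ that is admissible for all these sets. Since $M\ge3$, distinct sequences $(\xi_{l+1},\xi_{l+2},\ldots)$ give distinct values of $\theta_l$. So $\theta_l$ has no atoms, and almost surely no point of $B$ lies on the boundary of a cell of any level. For such $\xi$ and each $l$, the sets $B^{(i)}$ eventually meet the same $l$-cells as $B$. Then $U^l_k(B^{(i)})=U^l_k(B)$. By \eqref{tail}, $U_k(B^{(i)})\to U_k(B)$ almost surely. Dominated convergence gives $u(B^{(i)})\to u(B)$.
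\end{proof}

\section{Analysis of the vectorization}\label{analysis}

In this section, we prove that the functions \eqref{udef} are monotone, that they separate, and that the interpolating rules span a finite-dimensional space. The main theorem then follows.

\begin{lemma}\label{mono}
If $A\preceq^l B$, then $u(A)\le u(B)$. If $A\prec^l B$, then $u(B)-u(A)$ has a positive lower bound independent of the grid type and the rule.
\end{lemma}

\begin{proof}
Fix $\xi$. Suppose that $A$ and $B$ lie in one $(k-1)$-cell and that $A+t\one\preceq^l B$ for some $t\ge0$. Then $D:=D_k(A)$ and $D':=D_k(B)$ satisfy $D\preceq^l D'$. In the first case of (R2), \eqref{bound} gives
\begin{equation}\label{case1}
U_k(B)-U_k(A)\ge w_k/2.
\end{equation}
In the second case, $\chi_k(D,\cdot)$ is supported in $D\cap D'$, and
\begin{equation}\label{case2}
U_k(B)-U_k(A)=\sum_{d\in D\cap D'}\chi_k(D,d)\bigl(U_{k+1}(B_d)-U_{k+1}(A_d)\bigr).
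\end{equation}
Both statements also hold for the truncations $U^l$ with $l\ge k$.

For $d\in D\cap D'$, we have $A_d+t\one\preceq^l B_d$. Indeed, each $y\in B_d$ has an $a\in A$ with $a+t\one\le y$. Then $d_k(a)\le d$, and the minimality of $d$ in $d_k(A)$ forces $a\in A_d$. With $t=0$, downward induction now gives $U^l_k(A)\le U^l_k(B)$. Hence $u(A)\le u(B)$.

If $A\prec^l B$, we may take $t>0$. Choose $l\ge k$ with $\delta_l\le t$. The second case cannot occur at level $l$: by (R1) it would give some $d\in D\cap D'$, while an $l$-cell contains no two points with $a+t\one\le y$. Downward induction from level $l$, using \eqref{case1}, \eqref{case2} and (R1), gives
\[
U_k(B)-U_k(A)\ge p^{\,k-l}w_l/2.
\]
The levels $k$ and $l$ can be chosen independently of $\xi$, the rule and the finitely many grid types. Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{sep}
Let $A$ be separated from $b$. Take the grid type and levels of Lemma \ref{grid}, and put $\Lambda:=\{k(a):a\in A\}$. There are rankings $L_k$, $k\in\Lambda$, such that $u(A)>u(\{b\})$ for every rule that follows $L_k$ at each level $k\in\Lambda$.
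\end{lemma}

\begin{proof}
The digits $d\le\beta_k$ form a lower set, so some ranking $L_k$ lists them before all other digits. Fix $\xi$, put $k^*:=\max\Lambda$, and let $A^k:=\{a\in A:k(a)\ge k\}$ for $k\le k^*$. By Lemma \ref{grid}, $A^k$ lies in the $(k-1)$-cell of $b$. Its points with $k(a)>k$ have the digit $d:=d_k(b)$. Its points with $k(a)=k$ have digits that $L_k$ lists after $d$.

Let $k<k^*$. If $k\notin\Lambda$, then $D_k(A^k)=\{d\}$. If $k\in\Lambda$, then $d$ is the $L_k$-first element of $D_k(A^k)$. In both cases, \eqref{rec} gives
\[
U_k(A^k)-U_k(\{b\})=U_{k+1}(A^{k+1})-U_{k+1}(\{b\}).
\]
For $k=k^*$, we have $L_k(D_k(A^k))\ge L_k(d)+1$. By \eqref{bound}, the difference at this level is at least $w_{k^*}/2$. Since $A^k=A$ for $k\le\min\Lambda$, we obtain $u(A)-u(\{b\})\ge w_{k^*}/2$.
\end{proof}

\begin{lemma}\label{finite}
For each grid type, the functions $u_\tau$ obtained from the interpolating rules $\tau$ span a space of dimension at most $(n_0+1)^p$, where $n_0:=(p+1)(2p+1)\kappa^p$.
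\end{lemma}

\begin{proof}
For fixed $D\in\mathcal A$ and $d\in D$, the expressions in \eqref{interp} are polynomials in $z_k$ of degree at most $2p$. Their coefficients depend on $\tau$ but not on $k$. Collect all these coefficients in a vector $c(\tau)$, which has at most $n_0$ entries. Then each $H_k(D)$ and each $\chi_k(D,d)$ is a fixed linear form evaluated at $c(\tau)$.

We claim that, for fixed $\xi$, $k$, $l$ and $B$, the number $U^l_k(B)$ is a polynomial in $c(\tau)$ of degree at most $|B|$. We use downward induction in \eqref{rec}, where $D$ and the sets $B_d$ do not depend on $\tau$. The first term has degree at most one. If $|D|=1$, then $\chi_k(D,d)=1$, so this factor adds nothing to the degree. If $|D|>1$, the factor adds at most one, but $|B_d|\le|B|-1$. This proves the claim.

The functions $\tau\mapsto P(c(\tau))$ with $\deg P\le p$ form a space $\mathcal P$ of dimension $r\le(n_0+1)^p$. Point evaluations span its dual. So there are $\tau_1,\ldots,\tau_r$ and numbers $\lambda_i(\tau)$ such that
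\[
\varphi(\tau)=\sum_{i=1}^r\lambda_i(\tau)\varphi(\tau_i)\qquad\text{for all }\varphi\in\mathcal P\text{ and all }\tau.
\]
Apply this identity to $U_k^l(B)-U_k^l(\{0\})$, let $l\to\infty$, and take expectations. We obtain $u_\tau(B)=\sum_i\lambda_i(\tau)u_{\tau_i}(B)$ for every $B$.
\end{proof}

\begin{theorem}\label{main}
Let $K\subset\R^m$ be a proper cone, $K'$ a dilation of $K$, and $p\ge1$. There are an integer $N$, a proper cone $C\subset\R^N$ and a continuous map $V:\Fp(\R^m)\to\R^N$ such that, for all $A,B\in\Fp(\R^m)$,
\begin{align}
A\preceq^l_K B\ &\Longrightarrow\ V(A)\preceq_C V(B)\ \Longrightarrow\ A\preceq^l_{K'}B,\label{weak}\\
A\prec^l_K B\ &\Longrightarrow\ V(A)\prec_C V(B)\ \Longrightarrow\ A\prec^l_{K'}B.\label{strict}
\end{align}
Moreover, if $A\preceq^l_K B$ and $V(A)=V(B)$, then $B\preceq^l_K A$.
\end{theorem}

\begin{proof}
Take $T$, $q$ and $\eta$ from Lemma \ref{orthant}. Let $\mathcal U$ consist of the functions $A\mapsto u_\tau(TA)$, for all grid types and interpolating rules, and of the weighted hypervolume $u_0(A):=-\gamma(A+K)$. Here $\gamma$ is the standard Gaussian measure on $\R^m$.

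The function $u_0$ is $\preceq^l_K$-monotone. It is continuous because the boundary of $K$ is a null set. If $A\preceq^l_K B$ and $B\not\preceq^l_K A$, then $(A+K)\setminus(B+K)$ has interior points, so $u_0(A)<u_0(B)$. This applies in particular when $A\prec^l_K B$.

By Lemma \ref{finite}, the span of $\mathcal U$ has a finite basis $V_1,\ldots,V_N\in\mathcal U$. The map $V:=(V_1,\ldots,V_N)^\top$ is continuous by Lemma \ref{well}. Write each $u\in\mathcal U$ as $u=c_u^\top V$, and put
\[
C:=\{v\in\R^N:c_u^\top v\ge0\text{ for all }u\in\mathcal U\}.
\]
This is a closed convex cone. It is pointed because $C\subseteq\R^N_+$. The vectors $c_u$ are bounded, since the values of $V$ span $\R^N$ and $\mathcal U$ is pointwise bounded.

If $A\preceq^l_K B$, then $TA\preceq^l TB$, and Lemma \ref{mono} gives $V(B)-V(A)\in C$. If $A\prec^l_K B$, then $TA\prec^l TB$, and the same lemma gives
\[
\inf_{u\in\mathcal U}c_u^\top\bigl(V(B)-V(A)\bigr)>0.
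\]
As the $c_u$ are bounded, $V(B)-V(A)\in\inte C$. In particular, $C$ is solid.

Suppose that $A\not\preceq^l_{K'}B$, and take $b\in B\setminus(A+K')$. By Lemma \ref{orthant}, $TA$ is separated from $Tb$. Lemmas \ref{rule} and \ref{sep} give $u\in\mathcal U$ with $u(A)>u(\{b\})$. Since $B\preceq^l_K\{b\}$, we have $u(A)>u(B)$, so $V(B)-V(A)\notin C$. This proves \eqref{weak}.

If $V(A)\prec_C V(B)$, then $V(A+te)\preceq_C V(B)$ for small $t>0$, by continuity. Thus $A+te\preceq^l_{K'}B$, and so $A\prec^l_{K'}B$. This proves \eqref{strict}. The last assertion follows from the property of $u_0$ noted above.
\end{proof}

For fixed $K$ and $K'$, Lemma \ref{finite} gives $\log N=O(p^3\log p)$ as $p\to\infty$. The pair $(V,C)$ does not depend on $n$, $X$ or $F$. It turns every problem \eqref{sop} into the continuous vector problem
\begin{equation}\label{vop}
(\preceq_C)\text{--}\min_{x\in X}\ V(F(x)).\tag{VOP}
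\end{equation}
We write $\mathrm{VOP}(K,K')$ when the cones need to be named.

\begin{cor}\label{solutions}
\begin{enumerate}[(a)]
\item Every weakly $K'$-minimal solution of \eqref{sop} is weakly $C$-minimal for \eqref{vop}. Every $C$-minimal (resp., weakly $C$-minimal) solution of \eqref{vop} is $K$-minimal (resp., weakly $K$-minimal) for \eqref{sop}. The same statements hold for local solutions.
\item Let $K$ be a dilation of proper cones $K_1\subseteq K_2\subseteq\cdots$ whose interiors cover $\inte K$. A point is weakly $K$-minimal for \eqref{sop} if and only if it is weakly minimal for every $\mathrm{VOP}(K_j,K)$.
\item Let $X$ be compact, and let $K_1\supseteq K_2\supseteq\cdots$ be dilations of $K$ with intersection $K$. For every $K$-minimal solution $\bar x$, there are weakly minimal solutions $x_j$ of $\mathrm{VOP}(K,K_j)$ whose accumulation points $x^*$ all satisfy $F(x^*)+K=F(\bar x)+K$.
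\end{enumerate}
\end{cor}

\begin{proof}
Part (a) is immediate from Theorem \ref{main}; for local solutions, intersect $X$ with a neighbourhood. Part (b) follows from (a), since for finite sets $A\prec^l_K B$ implies $A\prec^l_{K_j}B$ for some $j$.

For (c), fix $\mu\in K_1^*\setminus\{0\}$. Let $x_j$ minimize $\min_i\mu^\top f^i(x)$ on the nonempty compact set $\{x\in X:F(x)\preceq^l_{K_j}F(\bar x)\}$. A point with $F(x)\prec^l_{K_j}F(x_j)$ would belong to this set and have a smaller value. So $x_j$ is weakly $K_j$-minimal, and (a) applies. An accumulation point satisfies $F(x^*)\preceq^l_{K_j}F(\bar x)$ for every $j$. As $F(x^*)$ is finite, $F(x^*)\preceq^l_K F(\bar x)$. The minimality of $\bar x$ gives the reverse relation.
\end{proof}

\begin{note}\label{smooth}
For $p\ge2$, no map $V$ as in Theorem \ref{main} is differentiable in the points of the set. Put $\Phi(a,c):=V(\{a,c\})$. By \eqref{weak}, $\Phi(a,c)=\Phi(a,a)$ for $c\in a+K$. If $\Phi$ were differentiable, its derivative in $c$ would vanish at $(a,a)$, and by symmetry so would its derivative in $a$. Then $V(\{a\})$ would be constant, contrary to \eqref{strict}. So \eqref{vop} does not replace derivative-based methods such as those of \cite{BQT,GGTZ}.
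\end{note}

\section{Limits of vectorization}\label{limits}

Throughout this section, $m\ge2$ and $p\ge2$.

\subsection{Exact vectorization and regular points}

\begin{definition}
An \emph{exact vectorization} of $F$ on $X$ consists of an arbitrary map $g:X\to\R^N$ and a set $C\subseteq\R^N$, closed under addition and under multiplication by positive scalars, such that
\[
F(x)\prec^l_K F(y)\ \Longrightarrow\ g(y)-g(x)\in C\ \Longrightarrow\ F(x)\preceq^l_K F(y)\qquad\text{for all }x,y\in X.
\]
\end{definition}

This is a weak requirement. It is met by any vector problem that reproduces either $\preceq^l_K$ or $\prec^l_K$. In particular, it is met by a vector problem with the same weakly minimal solutions as $F$ on every two-point subset of $X$.

\begin{lemma}\label{corner}
Let $\mathcal R\subset\R^2$ be a product of nonempty open intervals, and let $C\subseteq\R^N$ be closed under addition and positive scaling. There is no map $g:\mathcal R\to\R^N$, with vectors $v_z\in\R^N$ for $z\in\mathcal R$, such that for all $y,z\in\mathcal R$:
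\begin{enumerate}[(i)]
\item if $y<z$, then $g(z)-g(y)\in C$ and $g(y)-v_z\notin C$;
\item if $y_1>z_1$ or $y_2>z_2$, then $g(y)-v_z\in C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that such data exist. The hypotheses pass to open subrectangles. Replace $\mathcal R$ by one for which the affine hull $E$ of $g(\mathcal R)$ has the least dimension. The image of every open subrectangle then has affine hull $E$. Translating $g$ and all $v_z$ by one vector, we may assume that $E$ is a linear subspace.

\emph{Step 1: separation.} For $z\in\mathcal R$, consider
\[
X_z:=E\cap(v_z+C),\qquad Y_z:=E\cap\bigcup_{y\in\mathcal R,\ y<z}(g(y)-C).
\]
By (i), the union is directed, so both sets are convex. They are disjoint, since a common point would give $g(y)-v_z\in C$ for some $y<z$. Moreover, $g(y)\in X_z$ if $y\not\le z$, and $g(y)\in Y_z$ if $y<z$. Hence there is a nonconstant affine function $\varphi_z$ on $E$ that is nonnegative on $X_z$ and nonpositive on $Y_z$.

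Since $X_z+tc\subseteq X_z$ for $c\in C\cap E$ and $t>0$, the linear part of $\varphi_z$ is nonnegative on $C\cap E$. Thus $s_z:=\varphi_z\circ g$ is increasing, in the sense that $y<y'$ implies $s_z(y)\le s_z(y')$. Also,
\begin{equation}\label{signs}
s_z(y)\le0\ \text{ if }y<z,\qquad s_z(y)\ge0\ \text{ if }y\not\le z.
\end{equation}
By the choice of $\mathcal R$, no $s_z$ vanishes on an open rectangle.

\emph{Step 2: a line of continuity.} An increasing function $s$ satisfies $s(y-t\one)\le s(y')\le s(y+t\one)$ when $\|y'-y\|_\infty<t$. So $s$ is continuous at $y$ whenever its restriction to the line $y+\R\one$ is. Its discontinuities form a Borel set that meets each such line in a countable set, and hence a null set.

The space $S$ spanned by all $s_z$ has dimension at most $N+1$, so finitely many of them span it. Let $J$ be the second factor of $\mathcal R$. By Fubini's theorem, there are $z_1$ and a dense set $J_0\subseteq J$ such that every $s\in S$ is continuous at $(z_1,t)$ for all $t\in J_0$.

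\emph{Step 3: counting dimensions.} For $t\in J$, let
\[
S_t:=\{s\in S:s(z_1,t')=0\text{ for all }t'\in J_0\text{ with }t'<t\}.
\]
These subspaces decrease as $t$ grows. As $S$ is finite-dimensional, there are $z_2<\bar t$ in $J$ with $S_{z_2}=S_{\bar t}$. Put $z:=(z_1,z_2)$.

Let $t'\in J_0$ with $t'<z_2$. By \eqref{signs}, $s_z$ is nonpositive to the left of $(z_1,t')$ and nonnegative to its right. By continuity, $s_z(z_1,t')=0$. Therefore $s_z\in S_{z_2}=S_{\bar t}$.

Choose $t\in J_0\cap(z_2,\bar t)$. For every $y\in\mathcal R$ with $y_1<z_1$ and $z_2<y_2<t$, we obtain
\[
0\le s_z(y)\le s_z(z_1,t)=0.
\]
So $s_z$ vanishes on an open rectangle, which contradicts Step 1.
\end{proof}

\begin{theorem}\label{exact}
Let the $f^i$ be continuously differentiable, let $\bar x\in\R^n$, and put $I:=\{i:f^i(\bar x)\in\WMin(F(\bar x),K)\}$. Suppose that the derivative of $(f^i)_{i\in I}$ at $\bar x$ has rank $m|I|$. The following are equivalent.
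\begin{enumerate}[(i)]
\item The point $\bar x$ is regular for $F$.
\item For $x,y$ near $\bar x$, we have $F(x)\preceq^l_K F(y)$ if and only if $f^i(x)\preceq_K f^i(y)$ for all $i\in I$.
\item The map $F$ has an exact vectorization on a neighbourhood of $\bar x$.
\end{enumerate}
In particular, \eqref{weak} cannot hold with $K'=K$, for any $N$, any map $V$ and any convex cone $C$.
\end{theorem}

\begin{proof}
Write $b^i:=f^i(\bar x)$. Each $b^l$ with $l\notin I$ is strictly dominated by some $b^i$ with $i\in I$. Hence $F(x)+K=\{f^i(x)\}_{i\in I}+K$ near $\bar x$. Both set relations and $\omega$ depend only on $F(x)+K$, so we may ignore the indices outside $I$. By the rank assumption, $(f^i)_{i\in I}$ maps each neighbourhood of $\bar x$ onto a neighbourhood of $(b^i)_{i\in I}$. We compare each statement with the condition
\begin{equation}\label{star}
b^j\not\preceq_K b^i\qquad\text{for all distinct }i,j\in I.
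\end{equation}

If \eqref{star} holds, then $f^j(x)\not\preceq_K f^i(y)$ for distinct $i,j\in I$ and all $x,y$ near $\bar x$. This gives (i) and (ii). Statement (ii) gives (iii), with $g=(f^i)_{i\in I}$ and $C=K^{|I|}$.

\emph{(i) implies \eqref{star}.} By regularity, all $b^i$, $i\in I$, are minimal. Any two are therefore equal or incomparable. If two are equal, then $\omega(\bar x)<|I|$. Take $v\notin K\cup(-K)$. For small $t>0$, the points $b^i+i\,t\,v$, $i\in I$, are pairwise incomparable. So $\omega=|I|$ at points arbitrarily close to $\bar x$, contrary to regularity.

\emph{(iii) implies \eqref{star}.} Suppose that $b^i-b^j\in K$ for distinct $i,j\in I$. Since $b^i$ is weakly minimal, $b^i-b^j=\lambda v_2$, where $\lambda\ge0$ and $v_2$ is a nonzero boundary vector of $K$. The plane spanned by $v_2$ and $e$ meets $K$ in a cone generated by $v_2$ and one further vector $v_1$. For $y\in\R^2$, put $\langle y\rangle:=y_1v_1+y_2v_2$. As the plane meets $\inte K$, we have $\langle y\rangle\in K$ exactly when $y\ge0$, and $\langle y\rangle\in\inte K$ exactly when $y>0$.

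Let $\mathcal R:=(-\rho,\rho)^2$. For $y,z\in\mathcal R$, define tuples $B_y$ and $A_z$, indexed by $I$, as follows:
\[
\begin{array}{c|ccc}
 & \text{entry }i & \text{entry }j & \text{entry }l\ne i,j\\\hline
B_y & b^i+\langle y\rangle & b^j+\langle y+2\rho\one\rangle & b^l+\langle y+2\rho\one\rangle\\
A_z & b^i+\langle(-\rho,z_2)\rangle & b^j+\langle(z_1,-\rho)\rangle & b^l+\langle\rho\one\rangle
\end{array}
\]
If $y<z$, then $B_y\prec^l_K B_z$. For all $y$ and $z$, each entry of $B_y$ other than the $i$-th is strictly dominated by the corresponding entry of $A_z$. Subtracting the entries of $A_z$ from the $i$-th entry of $B_y$ gives
\[
\langle(y_1+\rho,\ y_2-z_2)\rangle,\qquad\langle(y_1-z_1,\ \lambda+y_2+\rho)\rangle,\qquad b^i-b^l-\langle\rho\one-y\rangle.
\]
The last vector is never in $K$, because $b^i$ is weakly minimal. Consequently, $A_z\prec^l_K B_y$ if $y\not\le z$, and $A_z\not\preceq^l_K B_y$ if $y<z$.

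For small $\rho$, all these tuples are values of $(f^i)_{i\in I}$ at points of the neighbourhood in (iii). Evaluating the exact vectorization at such points gives data that Lemma \ref{corner} excludes. So \eqref{star} holds.

For the last assertion, take $F(x^1,x^2):=\{x^1,x^2\}$ on $\R^m\times\R^m$ and $\bar x:=0$, where \eqref{star} fails.
\end{proof}

The obstruction also occurs with few variables, where the rank assumption is not available.

\begin{example}
Let $K=\R^2_+$ and
\[
F(x_1,x_2):=\{(x_1,x_2),\ (x_1+x_2,\ x_1)\}.
\]
This map has no exact vectorization on $\R^2$. To see this, let $\mathcal R:=(-1,1)\times(3,5)$, and put $x_z:=(z_1-z_2,z_2)$ for $z\in\mathcal R$. Then
\[
F(x_z)=\{(z_1-z_2,\ z_2),\ (z_1,\ z_1-z_2)\},\qquad z_1-z_2<-2.
\]
For $y\in\mathcal R$, the second point of $F(x_z)$ strictly dominates the second point of $F(y)$. Hence $F(x_z)\prec^l F(y)$ if $y\not\le z$. If $y<z$, then $F(x_z)\not\preceq^l F(y)$ and $F(y)\prec^l F(z)$. An exact vectorization $g$, with $v_z:=g(x_z)$, would contradict Lemma \ref{corner}.
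\end{example}

\begin{example}\label{continuum}
For $m\ge3$, Theorem \ref{main} does not extend to sets of continuum cardinality, whatever the dilation. Take a plane that meets $K'$ only at $0$, and identify it with $\R^2$. For subsets of this plane, both $A\preceq^l_K B$ and $A\preceq^l_{K'}B$ mean $B\subseteq A$. Let $Z_y:=[y_1,1]\times[y_2,1]$. Suppose that \eqref{weak} holds for all unions of at most two such rectangles. Then
\[
g(y):=V(Z_y),\qquad v_z:=V\bigl(Z_{(z_1,0)}\cup Z_{(0,z_2)}\bigr)
\]
contradict Lemma \ref{corner} on $(0,1)^2$.
\end{example}

\subsection{Polyhedral ordering cones}

Fix $K$, a dilation $K'$ and $p$. Let $N(\varepsilon)$ be the least $N$ for which some map $V$ into $\R^N$ satisfies
\begin{equation}\label{eps}
A\preceq^l_K B\ \Longrightarrow\ V(A)\le V(B)\ \Longrightarrow\ A\preceq^l_{K'}B+\varepsilon e
\end{equation}
for all $A,B\in\Fp(\R^m)$ contained in the closed unit ball. The counting arguments in the next proof are those used for set inclusion in \cite{Spencer}; see also \cite{SSDD}. Lemma \ref{sep} is what carries the upper bound over to the set-less relation.

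\begin{theorem}\label{pareto}
As $\varepsilon\to0$, we have $N(\varepsilon)=\Theta(\log\log(1/\varepsilon))$, and the upper bound is attained by continuous maps. In particular, the cone $C$ in \eqref{weak} cannot be polyhedral.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Choose a unit vector $v$ and $c>0$ such that $\pm v+ce\notin K'$. Put $r:=\lfloor c/\varepsilon\rfloor$ and $y_i:=(i/r)v$ for $i\in[r]$. For $i<j<l$, we then have $\{y_i,y_l\}\not\preceq^l_{K'}\{y_j\}+\varepsilon e$. By \eqref{eps}, some coordinate $\nu$ satisfies
\[
V_\nu(\{y_j\})<V_\nu(\{y_i,y_l\})\le\min\{V_\nu(\{y_i\}),V_\nu(\{y_l\})\}.
\]
For $i<j$, let $E_{ij}:=\{\nu:V_\nu(\{y_j\})<V_\nu(\{y_i\})\}$. The display shows that $E_{ij}\ne E_{jl}$ whenever $i<j<l$. The families $\mathcal E_j:=\{E_{ij}:i<j\}$ are therefore pairwise distinct, because $E_{jl}\in\mathcal E_l\setminus\mathcal E_j$ for $j<l$. Hence $r\le2^{2^N}$.

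\emph{Upper bound.} Suppose that $A\not\preceq^l_{K'}B+\varepsilon e$, and take $b\in B$ with $b+\varepsilon e\notin A+K'$. Then $b\notin A+K'$. Moreover, $c'\varepsilon\le\|a-b\|\le2$ for all $a\in A$, where $c'>0$ is the radius of a ball about $e$ contained in $K'$. By Lemma \ref{orthant}, $TA$ is separated from $Tb$, and
\[
\eta c'\varepsilon\le\|Ta-Tb\|_\infty\le2\qquad\text{for all }a\in A.
\]
The levels of Lemma \ref{grid} thus lie in a fixed set $\mathcal J$ of $O(\log(1/\varepsilon))$ integers.

Let $r_0$ be the number of rankings, which does not depend on $\varepsilon$. Choose $s$ rules at random, each following an independent, uniformly chosen ranking at every level. Consider the ways of prescribing rankings at between one and $p$ levels of $\mathcal J$. There are at most $(r_0|\mathcal J|)^p$ such prescriptions. Each is missed by all $s$ rules with probability at most $(1-r_0^{-p})^s$. So, if $s>p\,r_0^p\log(r_0|\mathcal J|)$, some choice of $s$ rules matches every prescription.

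Let $V$ list the functions $A\mapsto u(TA)$ for these rules and all grid types. It has $O(\log\log(1/\varepsilon))$ components. It is continuous by Lemma \ref{well} and monotone by Lemma \ref{mono}. By Lemma \ref{sep}, one component satisfies $V_\nu(A)>V_\nu(\{b\})\ge V_\nu(B)$. This proves \eqref{eps}.

Finally, suppose that \eqref{weak} held with $C=\{v:Wv\ge0\}$ for a matrix $W$. Then $WV$ would satisfy \eqref{eps} for every $\varepsilon>0$, contrary to the lower bound.
\end{proof}

\section{Future directions}\label{future}

The following questions remain open.
\begin{enumerate}[(i)]
\item What is the least $N$ in Theorem \ref{main}? We do not know whether it can be polynomial in $p$, or whether it must grow as $K'$ shrinks to $K$.
\item By Note \ref{smooth}, the map $V$ cannot be differentiable. Can it be locally Lipschitz, with a computationally tractable cone $C$? This would allow methods of nonsmooth vector optimization to be applied to \eqref{vop}.
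\item Without the rank assumption of Theorem \ref{exact}, which nonregular points prevent an exact vectorization?
\item Example \ref{continuum} needs $m\ge3$. Which families of infinite sets admit a vectorization of the form \eqref{weak}?
\end{enumerate}

\end{document}
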